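\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\co}{\mathsf{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\One}[1]{1_{#1}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\bC}{{\boldsymbol{C}}}
\newcommand{\bphi}{{\boldsymbol{\phi}}}
\renewcommand{\qedsymbol}{$\star$}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Compression, Hold-Out and Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{compression function} keeps part of a data set and discards the rest. The probability that one more observation alters the part that is kept governs the risk of many learning methods. Campi and Garatti (2023) bounded this probability in terms of the size of the compression: from above under a condition of \emph{preference}, and from both sides under two further conditions. Their proofs use duality over spaces of measures. Paccagnan and Tirlea (2026) found an elementary proof of the upper bound, based on a recursion over a triangular array and a separate treatment of distributions with atoms. We prove both the upper bound and the two-sided bound in about one page, with the original assumptions and constants. The proof consists of one hold-out inequality followed by Markov's inequality. It uses no optimization problem and no recursion, and atoms require no additional argument.
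\end{abstract}

\noindent\textbf{Keywords:} Compression Schemes, Preference, Statistical Risk, Exchangeability

\section{Introduction}

The oldest idea in the theory of \emph{compression} is that the examples a learning algorithm discards can serve to validate its output. It goes back to \citet{LW86} and \citet{FW95}, who applied it through a union bound over the possible compressed sets. Better results are available when deleting discarded examples leaves the compression unchanged, a property known as \emph{stability} or \emph{preference} \citep{BHMZ20,HK21}.

\citet{CG23} studied preferent compression functions through their \emph{probability of change of compression}. Their main result has two parts. Their Theorem~4 bounds this probability from above by a function of the observed size of the compression, whatever the distribution of the examples. Their Theorem~7 confines it to a narrow interval under two more assumptions. The first bound is now known to be tight \citep{PT26}.

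This paper gives a short proof of both parts. Each bound is defined by setting a certain function equal to $1$. We show that this function, evaluated at the size of the compression and at the true probability of change, has mean at most $\delta$. It therefore exceeds $1$ with probability at most $\delta$.

\subsection{Setup and notation}

Examples belong to a set $\mathcal{Z}$, and all multisets of examples are finite. Inclusion $V\subseteq U$ and cardinality $|U|$ take multiplicities into account. A compression function $\co$ assigns to each multiset $U$ a multiset $\co(U)\subseteq U$, and $\co(U,z)$ is the compression of $U$ with one more copy of $z$ added.

Random quantities are in boldface. The examples $\bz_1,\bz_2,\ldots$ are independent and identically distributed (i.i.d.). We write $[n]=\{1,\ldots,n\}$, denote by $\bz_I$ the multiset of the examples with index in $I$, and put
\[
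\bC_n=\co(\bz_{[n]}),\qquad \bk_n=|\bC_n|,\qquad n=0,1,\ldots
\]
The sample size $N\ge1$ is fixed, and $\bk=\bk_N$. We use the usual conventions $\binom mk=0$ for $k>m$, $0^{-j}=\infty$ for $j>0$, and $0\cdot\infty=0$. As in the earlier work, measurability is taken for granted.\footnote{It suffices that the conditions $z_1=z_2$ and $\co(z_{[n]})=z_I$, for $I\subseteq[n]$, define measurable subsets of $\mathcal{Z}^2$ and $\mathcal{Z}^n$.}

\subsection{Main contributions}

The two theorems are those of Campi and Garatti. The contribution is their proof.

\medskip
\textbf{(i)} The upper bound (Theorem~\ref{th:upper}) follows from one chain of three relations, displayed in \eqref{eq:chain}. The three links use symmetry, preference and independence, in this order. They hold for every distribution, with or without atoms.

\medskip
\textbf{(ii)} The two-sided bound (Theorem~\ref{th:two}) follows from the same chain. The chain contains two inequalities, and each of the two additional assumptions turns one of them into an equality.

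\medskip
\textbf{(iii)} As a by-product, the consistency of $\bk/N$ as an estimator of the probability of change is obtained in a few lines, at rate $1/\sqrt N$ (Proposition~\ref{prop:rate}).

\subsection{Relation with previous contributions}

\citet{CG23} bound the probability of failure by the value of a linear program over infinitely many measures, which they truncate and dualize. For the upper bound they first exclude atoms, and then admit them by attaching random labels to the examples and building a second compression function. The weights in \eqref{eq:Psi} and \eqref{eq:Psitilde} below are their dual variables. In the absence of atoms, their relation (ii) between measures corresponds to the case $n=m+1$ of \eqref{eq:chain}.

The simplest earlier proof of the upper bound that we know is that of \citet[Section~4.1]{PT26}, who removed the duality. They assume that there are no atoms and split the probability of failure according to the size and the position of the compression. They then place the resulting terms in a triangular array, prove an inequality along its rows and a recursion along its columns, and combine the two. A further argument lifts the assumption on atoms. Our proof relies on the same basic facts about preference and i.i.d.\ samples, but it is simpler in two respects.

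\medskip
\textbf{(a)} Splitting according to the position of the compression requires that position to be \emph{unique}, and this is why both earlier proofs must treat atoms separately. We only need that a position \emph{exists}. Repeated examples push our inequality in the favorable direction.

\medskip
\textbf{(b)} We compare two sample sizes directly, through an arbitrary function of the compression. One choice of this function replaces the array and its two relations. A second choice gives the two-sided bound, for which we know of no earlier proof in full generality other than the original one.

\medskip
The ingredients have a history of their own. Holding out a block of examples that misses the compression is the idea behind the bound of \citet{BHMZ20}. Computing the probability of such an event in two ways gives the identity of \citet{Efron65} for convex hulls and the sampling lemma of \citet{GW01}. Closest to \eqref{eq:chain} are two identities of Calafiore for projective decision rules: a formula for the positive moments of one minus the risk \citep[Theorem~4.1]{Cal26a}, and a leave-one-out formula involving an arbitrary bounded function of the risk \citep[equation~(8)]{Cal26b}. The equality case of \eqref{eq:chain}, as used in Section~\ref{sec:proof-two}, is essentially the first of these. The point here is that an inequality survives under preference alone, and that it controls the \emph{negative} moments from which the upper bound is built. Finally, averaging non-negative variables of mean at most one before applying Markov's inequality is standard practice with e-values \citep{VW21}.

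\subsection{Structure of the paper}

Section~\ref{sec:results} states the assumptions and the results, and Section~\ref{sec:proofs} proves them. Appendix~\ref{app:roots} checks that the interval in the two-sided bound is well defined. No result of the papers cited above is assumed.

\section{Generalization results for compression schemes}
\label{sec:results}

We begin with the quantity to be bounded.

\begin{definition}[probability of change of compression]
For a fixed multiset $V$, let $p(V)=\Pr\{\co(V,\bz_1)\neq V\}$. The probability of change of compression is $\bphi_n=p(\bC_n)$. \qed
\end{definition}

\noindent
By independence, $\bphi_n$ is a version of $\Pr\{\co(\bC_n,\bz_{n+1})\ne\bC_n\mid\bz_1,\ldots,\bz_n\}$, which is the definition in \citet{CG23}.

\begin{property}[preference]
\label{pr:pref}
If $V\subseteq U$ and $V\ne\co(U)$, then no example $z$ gives $\co(U,z)=V$. \qed
\end{property}

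\noindent
Taking $V=\co(U,z)$ shows that $\co(U,z)\subseteq U$ forces $\co(U)=\co(U,z)$. That is, deleting one discarded example does not affect the compression. Deleting several, one after another, gives the familiar form of the property:
\begin{equation}
\label{eq:pref}
\co(U)\subseteq V\subseteq U\quad\Longrightarrow\quad\co(V)=\co(U).
\end{equation}

Both bounds are built from the functions
\[
g_m(k,\alpha)=\frac{\binom mk}{\binom Nk}\,(1-\alpha)^{m-N},
\qquad m\ge0,\ m\neq N,\quad 0\le k\le N,\quad \alpha\le1,
\]
which vanish when $m<k$. For $\delta\in(0,1)$, let
\begin{equation}
\label{eq:Psi}
\Psi_{k,\delta}(\alpha)=\frac{\delta}{N}\sum_{m=0}^{N-1}g_m(k,\alpha).
\end{equation}
For $k<N$, this function increases strictly and continuously from $\Psi_{k,\delta}(0)\le\delta$ to $\Psi_{k,\delta}(1)=\infty$. Let $\eps_k$ be the point of $(0,1)$ at which it equals $1$, and let $\eps_N=1$.

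\begin{theorem}[Campi and Garatti, 2023, Theorem 4]
\label{th:upper}
Under Property~\ref{pr:pref}, for every $\delta\in(0,1)$,
\[
\Pr\{\bphi_N>\eps_\bk\}\le\delta .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-upper}.
\end{proof}

A bound from below needs two more assumptions.

\begin{property}[non-associativity]
\label{pr:nonass}
For all $0\le m<n$, the following implication holds almost surely: if $\co(\bz_{[m]},\bz_j)=\co(\bz_{[m]})$ for each $j=m+1,\ldots,n$, then $\co(\bz_{[n]})=\co(\bz_{[m]})$. \qed
\end{property}

\begin{property}[non-concentrated mass]
\label{pr:mass}
Every $z\in\mathcal Z$ has $\Pr\{\bz_1=z\}=0$. \qed
\end{property}

\noindent
Let
\begin{equation}
\label{eq:Psitilde}
\tilde\Psi_{k,\delta}(\alpha)=\frac{\delta}{2N}\sum_{m=0}^{N-1}g_m(k,\alpha)+\frac{\delta}{6N}\sum_{m=N+1}^{4N}g_m(k,\alpha).
\end{equation}
For $k<N$, this function equals $1$ at exactly two points $\underline\alpha_k<\overline\alpha_k$ of $(-\infty,1)$, and it exceeds $1$ outside $[\underline\alpha_k,\overline\alpha_k]$. For $k=N$, it equals $1$ at a single point $\underline\alpha_N$ and exceeds $1$ to the left of that point (see Appendix~\ref{app:roots}). Put $\underline\eps_k=\max\{0,\underline\alpha_k\}$ for $k\le N$, $\overline\eps_k=\overline\alpha_k$ for $k<N$, and $\overline\eps_N=1$.

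\begin{theorem}[Campi and Garatti, 2023, Theorem 7]
\label{th:two}
Under Properties~\ref{pr:pref}, \ref{pr:nonass} and~\ref{pr:mass}, for every $\delta\in(0,1)$,
\[
\Pr\{\underline\eps_\bk\le\bphi_N\le\overline\eps_\bk\}\ge1-\delta .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-two}.
\end{proof}

\subsection{Asymptotic behavior of $\bphi_N-\bk/N$}

Campi and Garatti deduce that $\bphi_N-\bk/N\to0$ by estimating $\underline\eps_k$ and $\overline\eps_k$. Our proofs control each function $g_m$ separately, so this conclusion can also be reached directly. The next proposition is not needed for the two theorems.

\begin{proposition}
\label{prop:rate}
Let $\delta\in(0,1)$ and $L=\ln(1/\delta)$. Under Property~\ref{pr:pref},
\begin{equation}
\label{eq:rate-up}
\Pr\Big\{\bphi_N\le\bk/N+2\sqrt{L/N}\Big\}\ge1-\delta .
\end{equation}
If Properties~\ref{pr:nonass} and~\ref{pr:mass} also hold, then
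\begin{equation}
\label{eq:rate-low}
\Pr\Big\{\bphi_N\ge(\bk-1)/N-2\sqrt{L/N}\Big\}\ge1-\delta .
\end{equation}
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof-rate}.
\end{proof}

Under the three properties, the choice $\delta=N^{-2}$ and the Borel--Cantelli lemma give $\bphi_N-\bk_N/N\to0$ almost surely. The rate $1/\sqrt N$ in \eqref{eq:rate-up} is due to \citet{GC26}, who also obtain it by changing the weights in \eqref{eq:Psi}.

\section{Proofs}
\label{sec:proofs}

\subsection{Overview of the proofs}

Take $n$ examples, hold out the last $n-m$, and ask whether the compression of all $n$ is contained in the first $m$. By symmetry, a compression of size $k$ is contained there with probability \emph{at least} $\binom mk/\binom nk$. By preference, this can only happen if no held-out example changes $\bC_m$. Given the first $m$ examples, it therefore happens with probability \emph{at most} $(1-\bphi_m)^{n-m}$.

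Comparing the two estimates shows that $g_m(\bk,\bphi_N)$ has mean at most $1$ for $m<N$, which gives Theorem~\ref{th:upper}. Under the assumptions of Theorem~\ref{th:two} both estimates are exact, and the comparison can be read backwards to cover $m>N$.

\subsection{Proof of Theorem~\ref{th:upper}}
\label{sec:proof-upper}

Fix $0\le m<n$ and consider the events
\[
E=\{\bC_n\subseteq\bz_{[m]}\},\qquad
F=\{\co(\bC_m,\bz_j)=\bC_m\ \text{ for } j=m+1,\ldots,n\}.
\]
Let $f(V)\in[0,\infty]$ be any Borel function of $|V|$ and $p(V)$. We claim that
\begin{equation}
\label{eq:chain}
\E\bigg[f(\bC_n)\frac{\binom{m}{\bk_n}}{\binom{n}{\bk_n}}\bigg]
\overset{\mathrm{(A)}}{\le}
\E\big[f(\bC_n)\One{E}\big]
\overset{\mathrm{(B)}}{\le}
\E\big[f(\bC_m)\One{F}\big]
\overset{\mathrm{(C)}}{=}
\E\big[f(\bC_m)(1-\bphi_m)^{n-m}\big].
\end{equation}

\begin{itemize}
\item[] \textbf{Proof of (A).}
Shuffle $\bz_1,\ldots,\bz_n$ by an independent, uniformly random permutation. This changes neither their joint distribution nor $\bC_n$, so $\E[f(\bC_n)\One{E}]$ can be computed on the shuffled sample. Condition on the unshuffled examples and pick any $I\subseteq[n]$ with $\bz_I=\bC_n$. The shuffle sends $I$ to a uniformly random subset of $[n]$ of size $\bk_n$. With probability $\binom{m}{\bk_n}/\binom{n}{\bk_n}$ this subset lies in $[m]$, and then $E$ occurs for the shuffled sample. \qed

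\item[] \textbf{Proof of (B).}
On $E$, the multiset $\bz_{[m]}$ lies between $\bC_n$ and $\bz_{[n]}$. So does $\bC_n$ with $\bz_j$ added, for each $j=m+1,\ldots,n$. By \eqref{eq:pref}, $\bC_m=\bC_n$ and $\co(\bC_n,\bz_j)=\bC_n$. Hence $E\subseteq F$, and $f(\bC_n)=f(\bC_m)$ on $E$. \qed

\item[] \textbf{Proof of (C).}
Given $\bz_1,\ldots,\bz_m$, the $n-m$ conditions that define $F$ are independent, and each has probability $1-\bphi_m$. Now apply Tonelli's theorem, which allows $f$ to be infinite. \qed
\end{itemize}

Take $n=N$ and $f(V)=(1-p(V))^{m-N}$ in \eqref{eq:chain}. The product in the last expectation is $1$ if $\bphi_m<1$ and $0$ otherwise. Therefore
\begin{equation}
\label{eq:below}
\E[g_m(\bk,\bphi_N)]\le1,\qquad m=0,\ldots,N-1,
\end{equation}
and summing gives $\E[\Psi_{\bk,\delta}(\bphi_N)]\le\delta$. If $\bphi_N>\eps_\bk$, then $\bk<N$ and $\Psi_{\bk,\delta}(\bphi_N)>1$. By Markov's inequality, this has probability at most $\delta$. \qed

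\subsection{Proof of Theorem~\ref{th:two}}
\label{sec:proof-two}

We first show that \eqref{eq:chain} now holds with equality throughout.

\begin{itemize}
\item[] \textbf{Equality in (A).}
By Property~\ref{pr:mass}, the examples are almost surely distinct, so only one set $I$ satisfies $\bz_I=\bC_n$. Thus $E$ occurs for the shuffled sample exactly when $I$ is sent into $[m]$. \qed

\item[] \textbf{Equality in (B).}
We must show that $\Pr(F\setminus E)=0$. Fix $I\subseteq[m]$. On the event $F\cap\{\bC_m=\bz_I\}$ we have $\co(\bz_I)=\bz_I$ by \eqref{eq:pref}. We also have $\co(\bz_I,\bz_j)=\bz_I$ for every $j\in[n]\setminus I$, by \eqref{eq:pref} if $j\le m$ and by the definition of $F$ if $j>m$. Since the examples are i.i.d., Property~\ref{pr:nonass} applies with those indexed by $I$ listed first. It shows that, almost surely on this event, $\bC_n=\bz_I$, so that $E$ occurs. These finitely many events, one for each $I$, cover $F$. \qed
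\end{itemize}

For $m>N$, use \eqref{eq:chain} with the pair $(N,m)$ in place of $(m,n)$. Take $f(V)=\binom{m}{|V|}/\binom{N}{|V|}$ if $|V|\le N$, and $f(V)=0$ otherwise. Read from right to left, the equality says that
\begin{equation}
\label{eq:above}
\E[g_m(\bk,\bphi_N)]=\Pr\{\bk_m\le N\}\le1,\qquad m>N .
\end{equation}
By \eqref{eq:below} and \eqref{eq:above},
\[
\E[\tilde\Psi_{\bk,\delta}(\bphi_N)]\le\frac{\delta}{2N}\cdot N+\frac{\delta}{6N}\cdot3N=\delta .
\]
If $\bphi_N\notin[\underline\eps_\bk,\overline\eps_\bk]$, then $\tilde\Psi_{\bk,\delta}(\bphi_N)>1$. By Markov's inequality, this has probability at most~$\delta$. \qed

\begin{remark}
Property~\ref{pr:mass} served only to make $I$ unique. For this it is enough that, almost surely and for every $n$, each example present in $\bC_n$ is kept together with all its copies in $\bz_{[n]}$. The proof thus also covers the extension given at the end of Section~5.3 of \citet{CG23}. \qed
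\end{remark}

\subsection{Proof of Proposition~\ref{prop:rate}}
\label{sec:proof-rate}

Both claims are trivial if $L\ge N$. Otherwise let $r=\lceil\sqrt{NL}\,\rceil\in[N]$, so that
\[
\frac{r-1}{N}+\frac Lr\le2\sqrt{L/N}.
\]
Since $\delta^{1/r}\ge1-L/r$, we have $\delta^{1/r}x\ge x-L/r$ for $x\in[0,1]$.

\medskip\noindent
$\diamond$ \emph{Upper bound.}
By \eqref{eq:below} and Markov's inequality, $g_{N-r}(\bk,\bphi_N)\le1/\delta$ with probability at least $1-\delta$. Put $x=1-(\bk+r-1)/N$. It suffices to show that $1-\bphi_N\ge x-L/r$ on this event. This is clear if $x\le0$. If $x>0$, then
\[
\frac{(1-\bphi_N)^r}{\delta}\ \ge\ \frac{\binom{N-r}{\bk}}{\binom N\bk}=\prod_{i=0}^{r-1}\frac{N-\bk-i}{N-i}\ \ge\ x^r ,
\]
so $1-\bphi_N\ge\delta^{1/r}x\ge x-L/r$. This proves \eqref{eq:rate-up}.

\medskip\noindent
$\diamond$ \emph{Lower bound.}
By \eqref{eq:above}, $g_{N+r}(\bk,\bphi_N)\le1/\delta$ with probability at least $1-\delta$. On this event,
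\[
\delta(1-\bphi_N)^r\ \le\ \frac{\binom N\bk}{\binom{N+r}{\bk}}=\prod_{i=1}^{r}\frac{N-\bk+i}{N+i}\ \le\ \Big(1-\frac{\bk-r}{N}\Big)^r .
\]
Taking $r$-th roots gives $1-\bphi_N-L/r\le1-(\bk-r)/N$, which implies \eqref{eq:rate-low}. \qed

\appendix

\section{The solutions of $\tilde\Psi_{k,\delta}(\alpha)=1$}
\label{app:roots}

The facts below are also found in \citet{CG23}. We verify them to keep the paper self-contained.

Let $k<N$. Every integer power of $1-\alpha$ is convex on $(-\infty,1)$, so $\tilde\Psi_{k,\delta}$ is convex there. It tends to $\infty$ at both ends of this interval, and $\tilde\Psi_{k,\delta}(1)=\infty$. The numbers $t_m=\binom mk(1-k/N)^m$ satisfy
\[
\frac{t_m}{t_{m-1}}=\frac{1-k/N}{1-k/m},\qquad m>k,
\]
so they are largest at $m=N$. Hence $g_m(k,k/N)=t_m/t_N\le1$ for every $m$, and $\tilde\Psi_{k,\delta}(k/N)\le\delta<1$. By convexity, $\tilde\Psi_{k,\delta}$ equals $1$ exactly once on each side of $k/N$ and exceeds $1$ beyond these two points.

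For $k=N$, only the second sum in \eqref{eq:Psitilde} is present. It decreases strictly and continuously from $\infty$ to $0$ on $(-\infty,1]$, so it crosses the level $1$ exactly once.

\end{document}
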